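# Beyond StacKAT: Which Storage Graphs Kleene Algebra Can Finitely Axiomatize

Claude

*Autonomous unpublished manuscript*

**Abstract.** StacKAT adds one stack to Kleene algebra, and its published axiomatization uses an infinite rule scheme. We determine when finitely many equations suffice, for a class of storage mechanisms taken from the theory of valence automata. Storage is described by a graph whose vertices are counters without zero tests, write-only tallies and integer registers, and whose edges say which operations commute. We prove that input-output equivalence is axiomatized by Kleene algebra and finitely many variable-free hypotheses if and only if the graph is a disjoint union of cliques and no counter has a neighbour. In particular, the three basic laws of StacKAT are complete for its push-pop fragment, contrary to a conjecture of Jacobs et al. In contrast, no finite set of such hypotheses is complete for two counters, or for one counter and one tally, although both theories are decidable. Two axioms for a dagger operator restore completeness for disjoint unions of cliques in which each clique has at most one counter or is a pair of counters.

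## 1 Introduction

StacKAT [11] extends the network language NetKAT [1] by treating the contents of a packet as a stack. Leaving header fields aside, its programs are

$$e ::= 0 \mid 1 \mid e_1+e_2 \mid e_1e_2 \mid e^* \mid a \mid \bar a,$$

where $a$ pushes a value and $\bar a$ pops it. Two programs are equivalent if they relate the same input and output stacks. The basic laws are

$$a\bar a=1,\qquad a\bar b=0\ \ (a\ne b),\qquad \bar aa\le 1 .$$

Closing a regular language under the third law can destroy regularity, so the usual reductions to Kleene algebra (KA) do not apply. Jacobs et al. [11] obtain completeness from an infinite family of rules, built with a context-free operator $\dagger$. They conjecture that the three laws alone are incomplete. They also leave open how StacKAT relates to valence automata, which treat stacks, counters and their combinations uniformly.

Both points lead to one question: for which kinds of unbounded storage can equivalence be proved in KA from finitely many equations? A co-recursively enumerable theory with such an axiomatization must be decidable. For commutation equations between letters, decidability is also sufficient [22]. We show that this coincidence fails as soon as pops are allowed.

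Consider a one-symbol stack $a$, such as a tunnel depth, next to an independent hop count $z$. For $n\ge1$, let $\Delta_n$ be the inequation

$$(\bar a z^n)^*(az^n)^*\ \le\ \big(\bar a(1+z)^{2n}\big)^*a^*\ +\ \bar a^*\big(a(1+z)^{2n}\big)^* .$$

It is valid, because $n(i+j)\le 2n\max(i,j)$ for a run with $i$ pops and $j$ pushes. Equivalence for this storage reduces to Presburger arithmetic. Nevertheless, KA with any finite set of valid hypotheses proves only finitely many of the $\Delta_n$.

Our main technical step is the model that shows this. The counter takes nonstandard values, and an infinitely long loop accumulates $z$ at a distorted rate. Star induction only detects the order of these rates, so every order-preserving distortion gives a Kleene algebra. A finite set of hypotheses constrains only finitely many rates.

**Contributions.**

- We classify the storage graphs whose equivalence is finitely axiomatizable over KA (Theorem 2.1).
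- We construct Kleene algebras showing that a counter with a neighbour prevents finite axiomatization, even in decidable cases (Section 3).
- We prove that completeness passes from small cliques, defined below, to their disjoint unions (Section 4). This gives the positive half of the classification. With a dagger operator, it also gives a finite complete system for programs with two counters (Theorem 2.2).

Theorems are proved where they are needed, and the proofs of lemmas are collected in the appendix.

## 2 A Tour of Storage Graphs

A *storage graph* $\Gamma$ is a finite undirected graph without loops. Each vertex is a *counter*, a *tally* or a *register*. Every vertex $v$ provides a push letter $v$, and counters and registers also provide a pop letter $\bar v$.

The *stores* form the monoid $C$ generated by the vertices and the inverses of the registers, subject to $uv=vu$ for adjacent $u,v$. A *program* is a regular expression over the letters. It denotes a relation on $C$, with the top of the store written on the right. As in the completeness theorem of [11], there are no header fields.

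| Syntax | Semantics |
|---|---|
| $0,\ 1$ | empty relation, identity |
| $e+f,\ ef,\ e^*$ | union, composition, reflexive-transitive closure |
| $v$ | $\{(s,sv): s\in C\}$ |
| $\bar v$ | $\{(sv,s): s\in C\}$ |

We write $[\![e]\!]$ for this relation and $L(e)$ for the language of $e$. We write $e\sqsubseteq f$ for $[\![e]\!]\subseteq[\![f]\!]$, and then call $e\le f$ *valid*.

The graph $\Gamma$ is *finitely axiomatizable* if some finite set $H$ of valid inequations between programs, together with KA, proves all valid inequations. As usual for KA with hypotheses [4, 21], the letters in $H$ are constants.

### 2.1 What Can Be Expressed

The last two columns anticipate our results.

| Graph | Storage | Decidable | Finitely axiomatizable |
|---|---|---|---|
| isolated counters | the stack of StacKAT | yes | yes |
| isolated tallies | a write-only log | yes | yes |
| isolated counters and a clique of registers | a stack carrying integer vectors | yes | yes |
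| a counter joined to a tally | tunnel depth and hop count | yes | no |
| two adjacent counters | two-dimensional vector addition systems with states | yes | no |
| two non-adjacent counters, both joined to a tally | a binary stack and a hop count | no | no |

### 2.2 Laws and Main Results

Call $\Gamma$ *transitive* if its connected components are cliques. We then call the components simply *cliques*, and name them $\alpha,\beta,\gamma$.

In this case $C$ is the free product of commutative monoids $C_\alpha\cong\mathbb N^i\times\mathbb Z^j$, whose elements we call *frames*. For each $\alpha$, every store is uniquely $sx$, where $x\in C_\alpha$ and $s$ does not end in a nontrivial $\alpha$-frame. An *$\alpha$-program* uses only letters of $\alpha$, and it changes only $x$. Validity between $\alpha$-programs can therefore be checked on $C_\alpha$.

Let $N_\gamma$ be a program over the register letters of $\gamma$ whose words multiply to exactly the nontrivial invertible $\gamma$-frames. For example, it is $0$ if there is no register, and $r^++\bar r^+$ if there is one. Let $Q_{\alpha\beta}$ be a regular expression in the $N_\gamma$ for all products $N_{\gamma_1}\cdots N_{\gamma_k}$, $k\ge0$, such that neighbours in $\alpha,\gamma_1,\dots,\gamma_k,\beta$ differ. The finite set $\mathrm{Ax}(\Gamma)$ consists of the following laws.

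- **Commute.** Letters of adjacent vertices commute.
- **Push-pop.** $v\bar v=1$ for counters and registers $v$.
- **Pop-push.** $\bar aa\le1$ for counters $a$, and $\bar rr=1$ for registers $r$.
- **Filter.** $v\,Q_{\alpha\beta}\,\bar b=0$ for a counter or tally $v\in\alpha$ and a counter $b\in\beta$.

The filter law is valid because after $vQ_{\alpha\beta}$ the top frame is nontrivial and does not belong to $\beta$. For a graph of isolated counters, these are the three laws of StacKAT.

**Theorem 2.1.** *A storage graph $\Gamma$ is finitely axiomatizable if and only if it is transitive and no counter has a neighbour. In that case KA and $\mathrm{Ax}(\Gamma)$ prove every valid inequation.*

To go further, we add a ternary *dagger* $\langle p,x,q\rangle$, interpreted on relations as $\bigcup_n p^nxq^n$. The language $(a^*)^\dagger$ of [11] corresponds to $\langle\bar a,1,a\rangle$. The following axioms are sound for relations:

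$$x+p\langle p,x,q\rangle q\le\langle p,x,q\rangle,\tag{†1}$$

$$up=pu\ \wedge\ vq=qv\ \wedge\ uxv+pyq\le y\ \Longrightarrow\ u\langle p,x,q\rangle v\le y.\tag{†2}$$

Call a clique *small* if it contains at most one counter, or consists of exactly two counters.

**Theorem 2.2.** *Let $\Gamma$ be transitive with small cliques. Then KA, $\mathrm{Ax}(\Gamma)$, (†1) and (†2) prove every valid inequation between dagger-free programs, and validity is decidable.*

### 2.3 Tools

We use the following published results.

- **(K)** KA proves every inclusion of regular languages. Square matrices over a Kleene algebra form a Kleene algebra, with star given by the usual block formula. Every expression equals $\iota A^*\tau$ for an automaton with transition matrix $A$ and 0-1 vectors $\iota,\tau$ [13].
- **(C)** Expressions with the same Parikh image are equal in every commutative Kleene algebra. This is due to Redko and Pilling; see [3, Chapter 11].
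- **(S)** The semilinear sets are exactly the Presburger-definable sets [7].
- **(U)** Equality of rational subsets of $\{p,q\}^*\times z^*$ is undecidable [10].

Provability from Horn axioms is truth in all their models, so we usually argue inside a model.

In an idempotent semiring, call $s$ *the star of* $x$ if $1+x+ss\le s$ and, for all $g$,

$$gx\le g\Rightarrow gs\le g,\qquad xg\le g\Rightarrow sg\le g .$$

Stars are unique. The semiring is a Kleene algebra exactly when every element has one.

**Lemma 2.3.** *Let $N$ be a multiplicative submonoid of an idempotent semiring $K$. Suppose its elements have stars, and that $N$ and these stars generate a commutative subsemiring $K_0$. Then every element of $K_0$ has a star in $K$, given by*

$$\Big(\sum_i c_i\pi_i\Big)^*=\prod_i(1+c_ic_i^*\pi_i)\in K_0,$$

*where $c_i\in N$ and each $\pi_i$ is a product of stars of elements of $N$.*

## 3 Incompleteness for a Counter with a Neighbour

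### 3.1 A Twisted Counter

Let $Z=\mathbb Q\omega+\mathbb Z$, ordered lexicographically with $\omega$ infinitely large. This is a standard example of a model of Presburger arithmetic: it satisfies the same sentences as $(\mathbb Z,+,<,0,1)$. Let $P$ be its set of nonnegative elements. We interpret a program by the largest net number of $z$'s, its *gain*, between two counter values in $P$.

Let $\mathcal D$ be the commutative semiring of downward closed subsets of $Z$, under union and elementwise sum. Identify $w\in Z$ with its down-set, $-\infty$ with $\emptyset$, and $+\infty$ with $Z$. A *kernel* is a $P\times P$ matrix over $\mathcal D$. Kernels form an idempotent semiring.

A *twist* is an odd, strictly increasing map $\phi:\mathbb Q\to\mathbb Q$. For $\lambda\in\mathbb Q$, define the additive map

$$\Phi_\lambda(r\omega+m)=\phi(\lambda)\,r\omega+\lambda m .$$

It has slope $\lambda$ over finite distances and slope $\phi(\lambda)$ over infinite ones. For integers $h\ge1$ and $k$, define kernels by

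$$a(x,x+1)=0,\qquad z^k(x,x)=k,\qquad \Omega(x,x)=+\infty,$$

$$U_{h,k}(x,x+ht)=\Phi_{k/h}(ht)\quad(t\in P),$$

with all other entries $-\infty$. Let $\bar a$ and $D_{h,k}$ be the transposes of $a$ and $U_{h,k}$. Let $K_\phi$ be the semiring generated by all these kernels. In it, $a\bar a=1$, $\bar aa\le1\le z$, and $z^k$ and $\Omega$ are central.

The kernel $U_{h,k}$ is larger than the union of the powers of $a^hz^k$, since it crosses infinite distances. It still obeys the induction rules.

**Lemma 3.1.** *In $K_\phi$, the star of $a^hz^k$ is $U_{h,k}$ and the star of $\bar a^hz^k$ is $D_{h,k}$. The star of $z^k$ is $\Omega$ if $k>0$, and $1$ otherwise.*

Let $K_{\rm st}$ be the algebra of all *standard* kernels, obtained by using $\mathbb Z,\mathbb N$ in place of $Z,P$. There the twist plays no role, and star is the union of powers.

**Lemma 3.2.** *$K_\phi$ is a Kleene algebra. For each regular expression $e$ over $a,\bar a,z^{\pm1}$, there is a polynomial $e^\flat$ in the generators above that has the same value as $e$ in $K_{\rm st}$ and in every $K_\phi$.*

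Let $\phi_n$ be the twist with $\phi_n(\lambda)=\lambda$ for $0\le\lambda\le n$ and $\phi_n(\lambda)=(\lambda+n)/2$ for $\lambda\ge n$. Put $K_n=K_{\phi_n}$.

Suppose a clique $\alpha$ contains a counter $a$ and another vertex $z$. Interpret the letters $a,\bar a,z$ by the kernels of the same names. Interpret $\bar z$, if present, by $z^{-1}$, and all other letters of $\alpha$ by $1$.

**Lemma 3.3.** *Every valid inequation between $\alpha$-programs holds in $K_n$ for all sufficiently large $n$.*

### 3.2 No Finite Set of Hypotheses Suffices

Hypotheses that mention other cliques give no additional power.

**Lemma 3.4.** *Let $\Gamma$ be transitive, $\alpha$ a clique, and $H$ a finite set of valid inequations. There is a finite set $H_\alpha$ of valid inequations between $\alpha$-programs such that, over KA, $H_\alpha$ proves every inequation between $\alpha$-programs that $H$ proves.*

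**Theorem 3.5.** *Let $\Gamma$ be transitive, and let $a$ be a counter with a neighbour $z$. Every $\Delta_n$ is valid. For every finite set $H$ of valid inequations, KA and $H$ prove only finitely many of them.*

*Proof.* By commutation, a word on the left of $\Delta_n$ equals $\bar a^ia^jz^{n(i+j)}$. It equals a word of the first summand on the right if $i\ge j$, and of the second otherwise. So $\Delta_n$ is valid.

Let $\alpha$ be the clique of $a$. By Lemmas 3.3 and 3.4, it suffices to show that $\Delta_n$ fails in $K_n$. Since $1+z=z$ there, it reads

$$D_{1,n}U_{1,n}\le D_{1,2n}U_{1,0}+D_{1,0}U_{1,2n}.$$

For $i,j\ge0$ we have

$$(D_{1,i}U_{1,j})(\omega,\omega)=\max_{0\le t\le\omega}\big(\Phi_i(t)+\Phi_j(t)\big)=\big(\phi_n(i)+\phi_n(j)\big)\omega .$$

This entry is $2n\omega$ on the left and $\tfrac32n\omega$ on the right. ∎

When $\Gamma$ is a single clique, $\mathrm{Ax}(\Gamma)$ holds in every $K_\phi$. So these laws already fail to prove $\Delta_1$.

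### 3.3 An Auxiliary Stack Is Not Conservative

Finitely many Boolean variables can be added conservatively to Kleene algebra with tests [8]. The corresponding statement for a stack is false.

**Corollary 3.6.** *$K_1$ does not embed in any Kleene algebra with elements $b,\bar b,c,\bar c$ that commute with the image of $K_1$ and satisfy $b\bar b=c\bar c=1$ and $b\bar c=c\bar b=0$.*

*Proof.* Suppose it does. Put $p=\bar az$ and $q=az$, and let $x_1,x_2$ be the two summands on the right of $\Delta_1$. Then $1+px_iq\le x_i$, $px_1\le x_1$ and $x_2q\le x_2$.

Let $d=b(pc)^*(q\bar c)^*\bar b$. The element $b(pc)^*x_i$ is closed under right multiplication by $q\bar c$, so $d\le b(pc)^*x_i\bar b=x_i$. Also $1+pdq\le d$, because $pq=(pc)(q\bar c)$. Hence $p^*d+dq^*$ lies above $p^*$ and is closed under right multiplication by $q$. It follows that

$$p^*q^*\le p^*d+dq^*\le p^*x_1+x_2q^*\le x_1+x_2 .$$

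This is $\Delta_1$, which fails in $K_1$. ∎

## 4 Axiomatization and Completeness

In this section $\Gamma$ is transitive with small cliques. We first treat one clique, and then combine the cliques.

### 4.1 Completeness for One Clique

The laws reduce every $\alpha$-word to the form $\bar xy$. Here $x$ is a product of counters, $\bar x$ is the product of the corresponding pops, and $y\in C_\alpha$. On frames, this word denotes $\{(sx,sy):s\in C_\alpha\}$.

**Lemma 4.1.** *For an $\alpha$-program $t$, we have $\bar xy\sqsubseteq t$ if and only if $(x,y)\in[\![t]\!]$. In that case KA and the laws prove $\bar xy\le t$.*

**Lemma 4.2.** *Every $\alpha$-program $t$ is equivalent to a finite sum of programs $u_0c_1^+u_1\cdots c_k^+u_k$, with words $u_i,c_i$, whose languages are contained in $L(t)$. In particular, $[\![t]\!]$ is semilinear on frames.*

**Lemma 4.3.** *If $\alpha$ is a single counter, KA and the laws prove every valid inequation between $\alpha$-programs.*

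**Theorem 4.4.** *For a small clique $\alpha$, KA, the laws and the dagger axioms prove every valid inequation between $\alpha$-programs. If $\alpha$ has no counter, the dagger is not needed.*

*Proof.* Let $K$ be a model. Although $K$ need not be commutative, a commutative Kleene algebra acts on it.

For a multiset $\nu$ of letters of $\alpha$, let $\nu^-$ be the product of the counters whose pops occur in $\nu$, with multiplicity. Let $\nu^+\in C_\alpha$ be the product of the remaining letters. Define maps on $K$ by

$$T_\nu(x)=\overline{\nu^-}\,x\,\nu^+,\qquad T_\nu^*(x)=\langle\overline{\nu^-},x,\nu^+\rangle .$$

If there is no counter, take $T_\nu^*(x)=x(\nu^+)^*$ instead. It has all the properties used below.

We have $T_{\nu+\nu'}=T_\nu T_{\nu'}$. The element $T_\nu^*(x)$ is the least $y\ge x$ with $T_\nu y\le y$, so $T_\nu^*$ preserves finite sums. Axiom (†2) gives $T_{\nu'}T_\nu^*\le T_\nu^*T_{\nu'}$, and leastness gives the converse. Consequently $T_\nu^*T_{\nu'}^*x$ is the least element above $x$ closed under both $T_\nu$ and $T_{\nu'}$. So all these maps commute.

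By Lemma 2.3, they generate a commutative Kleene algebra under pointwise sum and composition. By (C), each semilinear set $S$ of multisets determines a map $T_S$, with

$$T_{S\cup S'}=T_S+T_{S'},\qquad T_{S+S'}=T_ST_{S'} .$$

For an $\alpha$-program $t$, the set $S_t=\{\nu:(\nu^-,\nu^+)\in[\![t]\!]\}$ is semilinear by Lemma 4.2. Put $[t]=T_{S_t}(1)$. Then $[t+t']=[t]+[t']$, and $t\sqsubseteq t'$ implies $[t]\le[t']$. It remains to show that $t=[t]$ in $K$.

*Proof that $t\le[t]$.* We first show that $[s]\ell\le[s\ell]$ for each $\alpha$-program $s$ and letter $\ell$. If $\ell$ is not a counter pop, this follows from $S_s+\ell\subseteq S_{s\ell}$.

For a counter pop $\bar a$, write $S_s=S^0\cup(S^1+a)$, where no multiset in $S^0$ contains $a$. Then $T_{S^1+a}(1)\bar a=T_{S^1}(1)$. Since $\bar a$ commutes with every letter other than $a$, (†2) gives

$$T_{S^0}(1)\,\bar a\le T_{S^0}(\bar a)=T_{S^0+\bar a}(1).$$

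Both $S^1$ and $S^0+\bar a$ are contained in $S_{s\bar a}$, as required.

Induction on $t$ now gives $[s]t\le[st]$ for all $s$. The star case uses $[st^*]t\le[st^*t]\le[st^*]$. Taking $s=1$ and using $1\le[1]$ gives $t\le[t]$.

*Proof that $[t]\le t$.* By Lemma 4.2 and (K), we may assume $t=u_0c_1^+u_1\cdots c_k^+u_k$. View frames as integer vectors, and let $\delta_i$ be the net effect of $c_i$. Given $\nu$ and $n_1,\dots,n_k\ge0$, put

$$y_0=\nu^-,\qquad y_i=y_{i-1}+n_i\delta_i .$$

Counter values vary linearly over the iterations of a loop, so only the first and last iteration need checking. Thus the word with exponents $1+n_i$ leads from $\nu^-$ to $\nu^+$ exactly when two conditions hold: each counter coordinate of each $y_i$ is at least a certain constant, and $\nu^+-y_k$ is a certain constant vector.

The natural-number solutions of this linear system form a finite set plus the finitely generated monoid of homogeneous solutions. So $S_t$ is a finite set $B$ plus the monoid generated by finitely many $\nu$ arising from homogeneous solutions. By Lemma 4.1, $T_B(1)\le t$. It suffices to prove $T_\nu(t)\le t$ for each such $\nu$.

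For a homogeneous solution, all $y_i$ lie in $C_\alpha$ and $y_k=\nu^+$. The following inequations between words are valid, and hence provable by Lemma 4.1:

$$uy\le yu\quad(u\text{ an }\alpha\text{-word},\ y\in C_\alpha),\qquad c_iy_i\le y_{i-1}c_i^{1+n_i}.$$

The second is valid because the vectors $y_{i-1}+j\delta_i$, $0\le j\le n_i$, have nonnegative counter coordinates. Together they give $c_i^+y_i\le c_i^*y_{i-1}c_i^+\le y_{i-1}c_i^+$. Therefore $t\nu^+\le\nu^-t$, and $T_\nu(t)\le\overline{\nu^-}\nu^-t\le t$. ∎

### 4.2 Completeness for Stacks of Frames

Fix a Kleene algebra $K$ that satisfies the filter law and, for every $\alpha$, all valid inequations between $\alpha$-programs. Fix programs $e,f$.

**Chains.** Let $M_\alpha$ be the monoid of relations denoted by $\alpha$-words, and let $M$ be the free product of the $M_\alpha$. Elements of $M$ denote relations on $C$ and have values in $K$. An element $\bar xy\in M_\alpha$ is *rising* if $x=1$, *falling* if $y$ is invertible, and *mixed* if it is neither.

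A *chain* is a sequence of elements of the $M_\alpha$ in which neighbours belong to different cliques. It is *reduced* if no entry is $1$. Each element of $M$ has a unique reduced chain. A chain is *live* if it consists of falling entries, then at most one arbitrary entry, then rising entries.

In a reduced chain that is not live, some non-falling entry precedes a non-rising one. Between a closest such pair, all entries are nontrivial and invertible. The first of the pair can be written to end in a counter or tally push, and the second to begin with a counter pop. By the filter law, the chain is $0$.

**Saturation.** Take one automaton with $e=\iota_eA^*\tau$ and $f=\iota A^*\tau$. Write $A=\sum_\alpha A_\alpha$, sorting transitions by clique. Let $\varepsilon$ be the 0-1 matrix of pairs of states joined by a path whose label equals $1$ in $M$. Put

$$E_\alpha=(\varepsilon+A_\alpha)^* .$$

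Then $\varepsilon\le E_\alpha\le A^*$, both in $K$ and for relations.

For $m\in M_\alpha$, let $\mu(m)$ be the 0-1 matrix with $\mu(m)_{pq}=1$ exactly when $m\sqsubseteq(E_\alpha)_{pq}$. For a chain, put $\mu(m_1\cdots m_k)=\varepsilon\mu(m_1)\cdots\mu(m_k)$. A chain $w$ is *accepted* if $\iota\mu(w)\tau=1$.

**Lemma 4.5.**

1. *A reduced live chain without a mixed entry is $\sqsubseteq f$ if and only if it is accepted.*
2. *Let $gmh$ be a chain, where $g$ is a reduced chain of falling entries, $m\in M_\alpha$, and $h$ is a reduced chain of rising entries. Then $gmh\sqsubseteq f$ if and only if it is accepted, or $m\sqsubseteq1$ and $gh\sqsubseteq f$.*

**Blocks.** Partition the non-mixed elements of $M_\alpha\setminus\{1\}$ according to $\mu$ and according to whether they are falling, rising or both. The falling elements form a commutative monoid, and so do the rising ones. By Lemmas 4.1 and 4.2 and (S), each class is a semilinear subset of one of these monoids. It is therefore the set of products of the words of an $\alpha$-program $G$. We call $G$ a *pure block*, and write $\mu(G)$ for the common value of $\mu$.

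For each entry $t$ of $E_\alpha$, add the *mixed block* $d(td+t')$. Here $d=\sum_a\bar aa$, summed over the counters of $\alpha$, and $t'$ describes the words of $t$ that contain a tally. The words of this block are mixed and $\sqsubseteq t$, and the block contains every mixed $m\sqsubseteq t$.

We regard the blocks as a finite alphabet. A block word is *alternating* if neighbours belong to different cliques, and *live* is defined as for chains. By (K), a regular set of block words can be read as a program.

**Lemma 4.6.** *There is a regular set $L$ of live alternating block words such that $e\le L$ in $K$ and $L\sqsubseteq e$.*

Comparing $L$ with $f$ may require unboundedly many cancellations. The next proof performs one cancellation for each rising block, inside a single star induction.

**Theorem 4.7.** *Let $\Gamma$ be transitive with small cliques. A Kleene algebra that satisfies the filter law and all valid inequations within each clique satisfies every valid inequation.*

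*Proof.* Let $K,e,f,L$ be as above, with $e\sqsubseteq f$. Choose a congruence of finite index on block words whose classes determine:

- membership in $L$, and whether the word is alternating;
- the first block, the last block, and the set of blocks that occur;
- the value of $\mu$, for words of pure blocks.

Let $X$ range over the classes of alternating words of falling blocks, and $Y$ over the classes of alternating words of rising blocks. The empty word forms a class of both kinds. Call $(X,Y)$ *good* if $XY\sqsubseteq f$.

Each pure block satisfies $G\mu(G)\le A^*$ in $K$. By (K), also $X\mu(X)\le A^*$ and $Y\mu(Y)\le A^*$. Hence the $\alpha$-program $R^\alpha_{XY}=\iota\mu(X)E_\alpha\mu(Y)\tau$ satisfies

$$XR^\alpha_{XY}Y\le f\quad\text{in }K.\tag{1}$$

*One cancellation.* Let $t$ be an $\alpha$-program with $XtY\sqsubseteq f$, where $X$ does not end and $Y$ does not begin in $\alpha$. We claim that, in $K$,

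$$t\le R^\alpha_{XY},\qquad\text{or else}\qquad t\le R^\alpha_{XY}+1\ \text{ and }(X,Y)\text{ is good}.\tag{2}$$

Let $m$ be the product of a word of $t$, with $m\not\sqsubseteq R^\alpha_{XY}$. For all chains $g,h$ drawn from $X,Y$, the chain $gmh$ is not accepted. By Lemma 4.5, $m\sqsubseteq1$ and $gh\sqsubseteq f$. So one of the alternatives in (2) holds for relations. Its inequation is between $\alpha$-programs, so it holds in $K$.

*Good pairs satisfy $XY\le f$ in $K$.* Call a good pair *terminal* if the words of $XY$ are alternating. For such a pair, Lemma 4.5(1) gives $\iota\mu(X)\mu(Y)\tau=1$, and so $XY\le f$ in $K$.

For the general case, define a matrix $V$ indexed by rising classes. Put $V_{YY'}=G'$ if $G'$ is the first block of $Y$ and $G'Y'\subseteq Y$, and put $V_{YY'}=0$ otherwise. By (K), the column $\mathbf y=(Y)_Y$ equals $V^*\mathbf u$, where $\mathbf u$ is the unit column of the empty word. Define a row $\mathbf x$ by

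$$\mathbf x_Y=\sum_{(X,Y)\text{ good}}X .$$

Let $(X,Y)$ be good and $V_{YY'}=G'$. We find $\theta\in K$ with

$$XG'\le\mathbf x_{Y'}+\theta,\qquad \theta Y'\le f .$$

If the pair is terminal, take $\theta=XG'$. Otherwise the last block $G$ of $X$ belongs to the same clique $\alpha$ as $G'$. Write $X=\sum X'G$, over the classes $X'$ with $X'G\subseteq X$. Each satisfies $X'(GG')Y'\sqsubseteq f$. By (1), and (2) with $t=GG'$, we can take $\theta=\sum X'R^\alpha_{X'Y'}$.

Summing over the good pairs gives a row $\boldsymbol\theta$ with $\mathbf xV\le\mathbf x+\boldsymbol\theta$ and $\boldsymbol\theta\mathbf y\le f$. Star induction gives $\mathbf xV^*\le\mathbf x+\boldsymbol\theta V^*$. Therefore

$$\mathbf x\mathbf y\le\mathbf x\mathbf u+\boldsymbol\theta\mathbf y\le f,$$

since $\mathbf x\mathbf u$ involves only terminal pairs.

*Conclusion.* If $L$ contains the empty word, the corresponding pair is good. The rest of $L$ is a finite union of sets $XtY$ of alternating words, with $t$ a block. By (1), (2) and the result on good pairs, each is below $f$ in $K$. Hence $e\le L\le f$. ∎

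## 5 Classification and Decidability

*Proof of Theorem 2.1.* Suppose $\Gamma$ is transitive and no counter has a neighbour. Each clique is then a single counter or has no counter. Lemma 4.3 and Theorems 4.4 and 4.7 give completeness.

If $\Gamma$ is transitive and some counter has a neighbour, Theorem 3.5 applies.

If $\Gamma$ is not transitive, it has distinct non-adjacent vertices $p,q$ with a common neighbour $z$. They generate a copy of $\{p,q\}^*\times z^*$ in $C$. Programs over these three pushes are equivalent exactly when they define the same rational subset. Their inequivalence is recursively enumerable, so by (U) their equivalence is not. The consequences of a finite $H$ are recursively enumerable, so $H$ is incomplete. ∎

*Proof of Theorem 2.2.* Completeness follows from Theorems 4.4 and 4.7. In particular, validity is recursively enumerable. Also, $e\le f$ is invalid exactly when some word $w\in L(e)$ has $w\not\sqsubseteq f$. So it suffices to decide $w\sqsubseteq f$.

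By Lemma 4.1, a question $m\sqsubseteq t$ within one clique is a reachability question for a vector addition system with states, after simulating each register by two counters. It is therefore decidable [19].

We compute $\varepsilon$ by starting from the identity and repeatedly adding $(p,q)$ whenever $1\sqsubseteq((\varepsilon+A_\alpha)^*)_{pq}$ for some $\alpha$. This finds all pairs, because a nonempty word equal to $1$ in $M$ has a maximal one-clique segment equal to $1$. Thus $\mu$ is computable.

Now reduce $w$. If the resulting chain is not live, it denotes the empty relation. Otherwise Lemma 4.5 either decides $w\sqsubseteq f$ or reduces it to the same question for a shorter chain. ∎

## 6 Related Work

**StacKAT.** Jacobs et al. [11] prove decidability for one stack, and completeness for its push-pop fragment with an infinite rule scheme. We use their normal form in Lemma 4.3, and our dagger is modelled on theirs. Theorem 2.1 shows that the scheme is unnecessary for one stack. The incompleteness they expected does occur once a counter has a neighbour.

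**Kleene Algebra with Equations.** Kozen and Mamouras [14] prove completeness for certain monoid presentations by rewriting. Pous, Rot and Wagemaker [21] develop general tools based on reductions. The closest classification is that of Xu et al. [22], who show that KA with commutativity conditions is complete and decidable exactly in the transitive case. Their completeness theorem is the case of Theorem 2.1 in which all vertices are tallies. Our blocks follow their decomposition into semilinear atoms. Cancellation between blocks, and the obstruction of Section 3, arise only with pops.

**Incompleteness of Star Induction.** Incompleteness is usually proved by showing that a theory is not recursively enumerable, as in [14]. An explicit unprovable consequence of particular hypotheses is given in [21], using Kuznetsov's model against induction in the middle of a word [15]. That model could also be used for a statement like Corollary 3.6. Theorem 3.5 excludes every finite set of valid hypotheses, and it applies to decidable theories. We know of no earlier result of this kind for counter programs. Bending slopes while preserving their order is the idea behind Moulton's non-Desarguesian plane [20].

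**Valence Automata.** Describing storage by graphs is due to Zetzsche [23]. Our counters and registers correspond to his unlooped and looped vertices, and we add tallies. Valence automata use storage as an acceptance condition, whereas we compare its transformations. The saturation in Section 4.2 goes back to Benois [2], and is standard for rational subsets of free products; see [18].

**Fixed Points.** The dagger is a linear least fixed point, and its axioms are in the style of Leiß's Kleene algebra with recursion [16]. The element $d$ in Corollary 3.6 uses the representation of context-free languages by brackets studied by Hopkins and Leiß [9].

## 7 Future Work

Theorem 2.1 covers all storage graphs. Theorem 2.2 does not cover cliques with two counters and further vertices. Some restriction is unavoidable, since equality of reachability sets is undecidable with five counters [12].

Our negative result concerns variable-free hypotheses over the given letters. We do not know whether finitely many rules with variables, in the signature of KA, can replace the dagger for two counters.

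## A Proofs

### Proof of Lemma 2.3

By commutativity, $1\le\pi_i=\pi_i\pi_i$. So the proposed star $s$ satisfies $1+\sum_ic_i\pi_i+ss\le s$. Suppose $gc_i\pi_i\le g$ for all $i$. Then $gc_i\le g$, hence $gc_i^*\le g$, hence $gc_i^*c_i\pi_i\le g$. Thus $gs\le g$. The left rule is symmetric. ∎

### Proof of Lemma 3.1

The unfolding inequalities follow from the additivity of $\Phi_\lambda$. Since $K_\phi$ is closed under transposition, it suffices to prove the right induction rule, one row at a time.

A *piece of modulus $N$* is a set $\{x\in P: x_0\le x\le x_1,\ x\equiv x_0 \pmod N\}$, where $x_1=\infty$ is allowed. It has a first element, and a last one if it is bounded. A row $g$ is *tame* if $P$ splits into finitely many pieces of one modulus, on each of which

$$g=\kappa+\Phi_\sigma\qquad\text{for some }\sigma\in\mathbb Q,\quad \kappa\in(\mathbb Q\omega+\mathbb Q)\cup\{\pm\infty\}.$$

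The modulus can be replaced by any multiple.

For $\sigma>\lambda$, the map $\Phi_\sigma-\Phi_\lambda$ is strictly increasing and unbounded. The set where it is at most $s\omega+t$ has the largest element

$$\frac{s}{\phi(\sigma)-\phi(\lambda)}\,\omega+\Big\lfloor\frac t{\sigma-\lambda}\Big\rfloor .$$

Hence the maximum of two tame rows is tame.

*All rows of elements of $K_\phi$ are tame.* The rows of $1$ are tame, and multiplication by $a,\bar a,z^k,\Omega$ clearly preserves tameness. For $U_{h,k}$, put $\lambda=k/h$. By distributivity, we may assume that $g=\kappa+\Phi_\sigma$ on one piece $I$, of modulus $N$ divisible by $h$, and that $g=-\infty$ elsewhere. For $y$ congruent to the elements of $I$ modulo $h$,

$$(gU_{h,k})(y)=\sup_{x\in I,\ x\le y}\big(\kappa+\Phi_\lambda(y)+(\Phi_\sigma-\Phi_\lambda)(x)\big),$$

and the other values are $-\infty$. The formula for $D_{h,k}$ is the same, with $\lambda=-k/h$ and $x\ge y$.

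By monotonicity, the supremum is $\pm\infty$ or is attained at the first or last admissible $x$. That point is an endpoint of $I$, or is $y+j$ for an integer $j$ depending only on $y \bmod N$. The cases are separated by the endpoints of $I$. So the resulting row is tame.

*Induction holds for tame rows.* Suppose $g\,a^hz^k\le g$, and put $d=g-\Phi_{k/h}$. Then $d(x)\le d(x+h)$ for all $x$. Choose a modulus $N$ for $g$ that is divisible by $h$.

On each piece, $d$ is constant or strictly monotone. A piece with at least two points contains two points at distance $N$, so $d$ is nondecreasing on it. Within a residue class, the last point of a piece is at distance $N$ from the first point of the next. Hence $d$ is nondecreasing on each residue class modulo $N$.

Using finitely many further steps of size $h$, we get $d(x)\le d(x+ht)$ for all $t\in P$. This says $gU_{h,k}\le g$.

For $D_{h,k}$, the same argument shows that $g-\Phi_{-k/h}$ is nonincreasing on each residue class modulo $h$. Finally, if $gz^k\le g$ with $k>0$, then $g$ takes only the values $\pm\infty$, so $g\Omega=g$. The case $k\le0$ is trivial. ∎

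### Proof of Lemma 3.2

*One-directional matrices.* Let $K_+$ be the subsemiring generated by the elements $a^hz^k$, $h\ge0$, and their stars. Its kernels depend only on $y-x$, and are $-\infty$ unless $y\ge x$. So $K_+$ is commutative. By Lemmas 2.3 and 3.1, its elements have stars in $K_\phi$, and these lie in $K_+$.

The block formula then gives each square matrix over $K_+$ a star among the matrices over $K_\phi$. Its usual verification applies induction only to stars of elements of $K_+$. The same holds for the transposed semiring $K_-$.

*Automata.* Let $A=A_+a+A_0+A_-\bar a$, where the entries of $A_+,A_0,A_-$ are $0$ or powers of $z$. A path is *balanced* if its pushes and pops are well bracketed, with $a$ opening. The product along such a path is a power of $z$.

Let $S_{pq}$ be the largest product along a balanced path from $p$ to $q$. Take $0$ if there is no such path, and $\Omega$ if the exponents are unbounded. Then

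$$1+A_0+SS+A_+SA_-\le S .$$

We claim that the star of $A$ is

$$X=B_-^*\,S\,B_+^*,\qquad\text{where } B_-=SA_-\bar a,\quad B_+=aA_+S .$$

We have $1\le X$ and $X=B_-^*S+XaA_+S$, so $XS=X$. Hence $XA_0\le X$ and $XA_+a\le XB_+\le X$. Also

$$XA_-\bar a=B_-^*B_-+XA_+SA_-\le X .$$

Thus $1+XA\le X$.

Now let $G$ be a row vector over $K_\phi$ with $GA\le G$. To get $GX\le G$, it suffices to show $G_pS_{pq}\le G_q$. This is immediate unless $S_{pq}=\Omega$.

In that case, consider the usual context-free grammar for balanced paths, with one nonterminal for each pair of states. Some derivation for $(p,q)$ contains a pump of positive gain. Otherwise, removing pumps would shrink every derivation to bounded size without lowering its gain.

So there is a balanced path $ucvdw$ from $p$ to $q$ in which $c,d$ are cycles with products $a^hz^k$ and $\bar a^hz^l$, where $k+l>0$. Up to powers of $z$, the products along $u,v,w$ are $a^j,1,\bar a^j$.

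We have $c^*d^*\ge\Omega$. If $h=0$, one of the two stars is $\Omega$. If $h>0$, each diagonal entry is at least $\Phi_{k/h}(ht)+\Phi_{l/h}(ht)$ for all $t\in P$, which is unbounded because $\phi(k/h)+\phi(l/h)>0$. By Lemma 3.1,

$$G_p\Omega\le G_p\,uc^*vd^*w\le G_q .$$

The left rule is symmetric. Applying the right rule to the rows of $X$ gives $XX\le X$. So $X$ is the star of $A$.

*Arbitrary elements.* It follows that $GA^*$ is the least row $Y$ with $G+YA\le Y$. The usual automaton constructions for sums, products and single cycles therefore represent every $F\in K_\phi$ as $\iota A^*\tau$. Put

$$F'=1+\iota(A+\tau\iota)^*\tau .$$

Clearly $1+F+F'F'\le F'$. If $gF\le g$, then $Y=g\iota A^*$ satisfies $Y(A+\tau\iota)\le Y$, so $gF'\le g+Y\tau\le g$. The left rule is symmetric. Hence $F'$ is the star of $F$.

*The polynomial.* Given $e$, take its automaton and expand $\iota X\tau$ formally, using the block formula and Lemma 2.3. The result $e^\flat$ does not depend on $\phi$. In $K_{\rm st}$, the generators of Lemma 3.1 are unions of powers and hence stars, so the same argument applies there. ∎

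### Proof of Lemma 3.3

Let $e\sqsubseteq f$ be $\alpha$-programs. In $K_{\rm st}$, the entry $e(x,y)$ is the down-set generated by the gains of those words of $e$ that take the counter $a$ from $x$ to $y$, ignoring the other counters. Such a word can be executed from a frame whose other counters are large enough. Then $f$ has a word with the same input and output frames, and hence the same gain. So $e^\flat\le f^\flat$ in $K_{\rm st}$.

Choose $n\ge|k/h|$ for all $U_{h,k}$ and $D_{h,k}$ occurring in $e^\flat$ or $f^\flat$. For these generators, $U_{h,k}(x,x+ht)=kt$ in $K_n$. So the statement $w\in e^\flat(x,y)$ is expressed by the same Presburger formula over $\mathbb Z$ and over $Z$, and likewise for $f^\flat$. The inclusion is then a Presburger sentence, and it transfers to $K_n$. ∎

### Proof of Lemma 3.4

Let $Y$ be the set of stores that do not begin with a nontrivial $\alpha$-frame. Each store is uniquely $xy$ with $x\in C_\alpha$ and $y\in Y$. A letter of $\alpha$ acts only on $x$ when $y=1$. In every other case a letter $\ell$ acts only on $y$, by a relation $B_\ell$ on $Y$.

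Let $K$ be a Kleene algebra interpreting the letters of $\alpha$. The $Y\times Y$ matrices over $K$ with finitely many distinct entries form a semiring, since each sum has finitely many distinct terms. Let $\hat K$ consist of the matrices

$$B+LFR,$$

where $F$ is a finite square matrix over $K$, and $B,L,R$ are 0-1 matrices of matching shapes. This set is closed under sums and products. It is a Kleene algebra, with

$$(B+LFR)^*=B^*+B^*LF\,(RB^*LF)^*\,RB^* .$$

Here $B^*$ is the reflexive-transitive closure, which obeys induction entry by entry. The unfolding inequality follows by multiplying out. If $G(B+LFR)\le G$, then $GB^*\le G$ and $(GLF)(RB^*LF)\le GLF$. Induction for finite matrices now gives the right rule, and the left rule is similar.

Let $J$ be the unit column at $1\in Y$. Interpret $\ell$ in $\hat K$ as $B_\ell+J\ell J^{T}$ if $\ell$ belongs to $\alpha$, and as $B_\ell$ otherwise. The formulas above express the entries of any program $e$ as $\alpha$-programs $e_{yy'}$. These are finitely many and independent of $K$.

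When $K$ is the algebra of relations on $C_\alpha$, the formulas compute $[\![e]\!]$. Hence $e\sqsubseteq f$ implies $e_{yy'}\sqsubseteq f_{yy'}$. Let $H_\alpha$ consist of these inequations, for all $e\le f$ in $H$.

If $K$ satisfies $H_\alpha$, then $\hat K$ satisfies $H$ and all its consequences. The value of an $\alpha$-program in $\hat K$ is block diagonal, with its value in $K$ at position $(1,1)$. So the consequences of $H$ between $\alpha$-programs hold in $K$. ∎

### Proof of Lemma 4.1

The word $\bar xy$ relates $x$ to $y$, which gives one direction. Conversely, let $(x,y)\in[\![t]\!]$. Some word of $t$ reduces to $\overline{x'}y'$ with $x=sx'$ and $y=sy'$. Here $s$ is a product of counters. The laws prove $\bar xy=\overline{x'}\,\bar ss\,y'\le\overline{x'}y'\le t$. ∎

### Proof of Lemma 4.2

It suffices to find expressions of the form $u_0c_1^*u_1\cdots c_k^*u_k$, since $c^*=1+c^+$.

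For two counters, this is the flatness theorem of Leroux and Sutre [17]. It states that the binary reachability relation of a two-dimensional vector addition system with states is realized by finitely many path schemes of this form.

For at most one counter, consider the context-free language of words $\#^nw$, where $w\in L(t)$ can be executed from counter value $n$. If there is no counter, take $n=0$. The Parikh image of this language determines $[\![t]\!]$.

Every context-free language has the same Parikh image as its intersection with some bounded language $w_1^*\cdots w_m^*$ [5]. Erasing $\#$ gives a bounded language $B$ such that $L(t)\cap B$ denotes $[\![t]\!]$. Every bounded regular language is a finite union of expressions of the required form [6].

Executability of such an expression is a linear condition on the exponents, as in the proof of Theorem 4.4. Semilinearity follows from (S). ∎

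### Proof of Lemma 4.3

By the normal form theorem of [11, Section 6.1], KA and $a\bar a=1$ prove every program equal to a sum of products of a pure pop expression and a pure push expression. By (K), these unary expressions are sums of words and of words multiplied by $\bar c^*$ or $c^*$, for a common $c=a^N$.

Moreover $\bar c^*c^*=\bar c^*+c^*$, since $\bar cc\le1$ makes the right side closed under right multiplication by $c$. After unrolling the stars, every program is a sum of terms $\bar a^iSa^i$, with $S$ a pure push or pure pop expression. Such a term relates $x$ to $y$ exactly when $\min(x,y)\ge i$ and $y-x$ is the effect of a word of $S$.

Suppose $\bar a^iSa^i\sqsubseteq\sum_j\bar a^{i_j}S_ja^{i_j}$. The pairs with $\min(x,y)=i$ show that $L(S)\subseteq\bigcup_{i_j\le i}L(S_j)$, and KA proves this inclusion. Each $S_j$ commutes with $a$ or with $\bar a$, so $\bar aS_ja\le S_j$. Hence $\bar a^iS_ja^i\le\bar a^{i_j}S_ja^{i_j}$ whenever $i_j\le i$, and the claim follows. ∎

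### Proof of Lemma 4.5

The "if" directions are immediate, and so is part 2 when $m=1$. So let $w\sqsubseteq f$ be a reduced live chain.

For a store $u$ without tallies, let $\bar u\in M$ be obtained by reversing $u$ and exchanging pushes and pops. A live chain can be written as $w=\bar uv$ with $u,v\in C$. It then denotes $\{(su,sv):s\in C\}$.

Since $(u,v)\in[\![f]\!]$, some word of $f$ relates $u$ to $v$. Let $w'$ be its reduced chain. This chain is live, because its relation is nonempty. It is also accepted: along the accepting path, repeatedly replace a one-clique segment with product $1$ by an $\varepsilon$-edge, and merge neighbouring segments of the same clique.

Write $w'=\overline{u'}v'$. Then $u=su'$ and $v=sv'$ for a store $s$ without tallies, so $w=\overline{u'}\,\bar ss\,v'$ in $M$. Cancel $\bar ss$ from the middle. Register letters cancel in $M$ already. So $w'$ is obtained from $w$ by finitely many steps

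$$p\,\bar aa\,q\ \longrightarrow\ pq,$$

where $a$ is a counter, $p$ is a product of falling elements, and $q$ is a product of rising elements.

Let $\beta$ be the clique of $a$. Write $p=p_0p_1$ and $q=q_1q_0$, where $p_1,q_1\in M_\beta$, the reduced chain $p_0$ does not end in $\beta$, and $q_0$ does not begin in $\beta$. The reduced chain before the step is $p_0\,(p_1\bar aaq_1)\,q_0$. Its middle entry is its only mixed entry. The step enlarges that entry to $p_1q_1$ and changes nothing else.

A chain without a mixed entry therefore admits no step. In that case $w=w'$ is accepted, which proves part 1.

For part 2, the steps leave $g$ and $h$ unchanged until the middle entry becomes $1$. If this happens, then $m\sqsubseteq1$ and $gh\sqsubseteq w'\sqsubseteq f$. Otherwise $w'=gm'h$ with $m\sqsubseteq m'$. Then $\mu(m)\ge\mu(m')$, so $w$ is accepted. ∎

### Proof of Lemma 4.6

Let $(B_\alpha)_{pq}$ be the sum of the $\alpha$-blocks that are $\sqsubseteq(E_\alpha)_{pq}$. As formal sums of blocks, $\varepsilon B_\alpha=B_\alpha=B_\alpha\varepsilon$. The equation $E_\alpha=\varepsilon+B_\alpha$ is valid, because each word of an entry either equals $1$, and is then recorded in $\varepsilon$, or lies in one of these blocks. So the equation holds in $K$.

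Let $W_\alpha$ be the matrix of regular sets of block words given by all products $B_{\alpha_1}\cdots B_{\alpha_k}$ with $k\ge1$, distinct neighbouring indices, and $\alpha_k=\alpha$. Put $W=\varepsilon+\sum_\alpha W_\alpha$. For each $\alpha$, (K) gives

$$W=\Big(\varepsilon+\sum_{\beta\ne\alpha}W_\beta\Big)(\varepsilon+B_\alpha).$$

The last factor is $E_\alpha$ in $K$, so $WA_\alpha\le W$. Hence $A^*\le W$ in $K$. Also $W\sqsubseteq A^*$ entrywise.

Let $L$ be the set of live words of $\iota_eW\tau$. Then $L\sqsubseteq e$. It remains to show that the other words contribute $0$ in $K$.

Each of them contains an alternating factor made of a non-falling block, then blocks of invertible elements, then a non-rising block. Let $\top_\alpha$ be the star of the sum of the letters of $\alpha$. The following bounds are valid within one clique, so they hold in $K$:

- a non-falling $\alpha$-block is below $\sum_v\top_\alpha v$, over the counters and tallies $v$ of $\alpha$;
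- a $\gamma$-block of invertible elements is below $N_\gamma$;
- a non-rising $\beta$-block is below $\sum_b\bar b\,\top_\beta$, over the counters $b$ of $\beta$.

By (K) and monotonicity, the regular set of non-live words is below a finite sum of terms with a factor $vQ_{\alpha\beta}\bar b$. These vanish by the filter law. Therefore $e\le L$ in $K$. ∎
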